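# Provable Label-noise Learning with Nearly Uniform Class-posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Volume minimization recovers the label-noise *transition matrix* without anchor points when the clean class-posterior is *sufficiently scattered* (Li et al., 2021). With $C$ classes, this assumption forces some posterior to lie at total variation distance $\Omega(C^{-1/2})$ from the uniform distribution. In this paper, we prove that the same criterion succeeds under a weaker, *local* scattering assumption. For every well-conditioned transition matrix, the new assumption can be met within distance $C^{-1+o(1)}$ of uniform. The exponent is optimal, since distance $1/C$ is always necessary. For low noise, including symmetric and pair flipping at any fixed rate below $1-1/\sqrt2$, distance $O(1/C)$ suffices, with a small explicit constant. The improvement comes from the non-negativity of the estimated matrix: without this constraint, no identifiability condition for the criterion can go below order $C^{-1/2}$ for all $C$.

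## 1. Introduction

Classifiers trained on noisy labels can be made statistically consistent by correcting the loss with the transition matrix (Patrini et al., 2017). Noisy data alone do not determine this matrix, so an assumption on the clean distribution is needed. The classical choice is that every class has an *anchor point*, an instance whose clean label is certain (Liu & Tao, 2016).

Li et al. (2021) replaced anchor points by a geometric assumption. Their VolMinNet selects the transition matrix of least volume that explains the noisy class-posterior. Their main theorem says that this choice is correct when the clean class-posterior is sufficiently scattered. This requires the convex hull of the posteriors to contain the ball inscribed in the probability simplex. Recent analyses of volume criteria keep this condition or strengthen it (Barbarino et al., 2025; Vu Thanh & Gillis, 2026).

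**Motivation.** Containing a ball is a requirement in every direction. For each division of the classes into two halves, some instance must favour a prescribed half by order $C^{-1/2}$. Such directions serve to exclude rotated simplexes whose vertices mix many classes with both signs. A transition matrix, however, has non-negative entries, and the existing proof makes no use of this. We ask whether it is enough to scatter in directions that involve only a few classes.

We show that it is. We introduce the *$L$-scattered* assumption, which keeps only a part of the inscribed ball lying within total variation distance about $L/C$ of its centre. The whole ball corresponds to $L=\sqrt C$. For the unchanged criterion of Li et al., we prove the following.

- For transition matrices with bounded condition number, $L=\exp(O(\sqrt{\log C}))=C^{o(1)}$ suffices.
- For low noise, a constant $L$ suffices. At 20% symmetric or pair flipping, $L=13/7$ works for every $C$.
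- The exponent in the first result is optimal, and its $L$ cannot be replaced by $o(\log C)$. The constant in the second is optimal to first order in the noise rate.

Section 2 recalls the setting, and Section 3 explains the method of proof. Section 4 states the results, and Section 5 compares them with earlier work. Section 6 treats the two standard noise models, and Section 7 concludes. All proofs are in the Appendix.

## 2. Label-Noise Learning with Sufficiently Scattered Posteriors

Let $C\ge3$ be the number of classes and $\Delta\subset\mathbb R^C$ the probability simplex. We write $e_j$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector, and set $u=\mathbf 1/C$ and $U=\mathbf 1\mathbf 1^\top/C$. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum, $\|\cdot\|_\infty$ is the largest absolute row sum, and $\operatorname{cone}(\cdot)$ is the cone generated by the columns. Inequalities between vectors are entrywise, and logarithms are natural.

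Let $p(x)\in\Delta$ be the clean class-posterior at $x\in\mathcal X$. Under class-dependent noise the noisy class-posterior is $Tp(x)$, where $T_{ij}=P(\tilde Y=i\mid Y=j)$. Let $\mathbb T$ be the set of column stochastic matrices in which each diagonal entry is strictly the largest in its column. Throughout, $T\in\mathbb T$ and $T$ is invertible. The proof of Li et al. also uses invertibility. It must be assumed separately, since the circulant matrix with first column $(0.4,0.25,0.1,0.25)^\top$ lies in $\mathbb T$ and is singular.

The volume minimization criterion is
$$
\min_{\hat T\in\mathbb T,\ h:\mathcal X\to\Delta}|\det\hat T|
\quad\text{s.t.}\quad \hat Th(x)=Tp(x)\ \text{ for all }x. \tag{1}
$$
We say that it *identifies* $(T,p)$ if $(T,p)$ is its only optimal solution. Identification persists when $h$ is restricted to any network class that contains $p$.

**Definition 1 (Sufficiently scattered; Li et al., 2021).** The posterior $p$ is sufficiently scattered if some matrix $H=[p(x_1),\dots,p(x_m)]$ has the following properties.

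1. $\operatorname{cone}(H)$ contains $\mathcal R=\{v:\mathbf 1^\top v\ge\sqrt{C-1}\,\|v\|_2\}$.
2. Every orthogonal $Q$ with $\operatorname{cone}(H)\subseteq\operatorname{cone}(Q)$ is a permutation matrix.

Theorem 1 of Li et al. states that criterion (1) identifies $(T,p)$ under this assumption. To compare assumptions quantitatively, we use the *spread*
$$
\delta(p)=\sup_x\tfrac12\|p(x)-u\|_1 .
$$

## 3. Volume Minimization with Short Test Vectors

Let $\mathcal K$ be the closed convex cone generated by $\{p(x):x\in\mathcal X\}$. Consider a feasible pair $(\hat T,h)$ with $\hat T$ invertible, and put
$$
A=\hat T^{-1}T,\qquad M=A^{-1},\qquad s=A\mathbf 1 .
$$
Write $a_i$ for the $i$th row of $A$, viewed as a vector, and $m_i$ for the $i$th column of $M$.

Since $h=Ap\ge0$, each $w$ with $\mathbf 1-w\in\mathcal K$ gives an inequality $\langle a_i,w\rangle\le s_i$. We call such a $w$ a *test vector*. The classical argument (Fu et al., 2015; Li et al., 2021) tests $a_i$ against $a_i/\|a_i\|_2$ and applies Hadamard's inequality. These test vectors can have $\ell_1$ norm $\sqrt C$, which is why the whole ball is assumed.

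We use test vectors of much smaller $\ell_1$ norm. The difficulty is that $\hat T$ may be nearly singular, so the rows of $A$ may be long. Non-negativity of $\hat T$ does control $M$. It also controls the weighted Gram matrix
$$
G=M\operatorname{diag}(s)M^\top ,
$$
whose norm $\|G\|_1$ is at most the condition number
$$
\kappa=\|T^{-1}\|_1\,\|T\|_\infty\,\|T^{-1}\|_\infty .
$$
This number depends on the true matrix only. We test $a_i$ against $f(G)m_i$, where $f$ is a polynomial of degree $O(\sqrt{\kappa\log C})$. Summing over $i$ gives a trace inequality for $G$ that takes the place of Hadamard's inequality.

## 4. Theoretical Results

We first define the assumption and relate it to Definition 1. For $L\ge1$, let
$$
B_L=\{w\in\mathbb R^C:\|w\|_2\le1,\ \|w\|_1\le L\}.
$$

**Definition 2 ($L$-scattered).** The posterior $p$ is $L$-scattered if the following hold.

1. $\mathbf 1-w\in\mathcal K$ for every $w\in B_L$.
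2. Every orthogonal $Q$ with $Q^\top\mathbf 1=\mathbf 1$, $\|Q\|_1\le L$ and $\mathcal K\subseteq\operatorname{cone}(Q)$ is a permutation matrix.

Intuitively, we give every class weight one and then change the weights by at most $L$ in total. Condition 1 concerns only posteriors obtained in this way. Both conditions become weaker as $L$ decreases.

**Proposition 1.**

(a) A sufficiently scattered posterior is $L$-scattered for every $L\ge1$.

(b) A sufficiently scattered posterior has $\delta(p)\ge\sqrt{C-1}/(2C)$.

(c) For $1\le L<L'<C$, there is an $L$-scattered posterior on a finite feature space with $\delta(p)\le L'/(C-L')$.

Thus the new assumption is strictly weaker once $L$ is below about $\sqrt C/2$. Our main result shows that a far smaller $L$ is enough.

**Theorem 1.** If $p$ is $L$-scattered with
$$
L\ \ge\ \min\Big\{\sqrt C,\ \ 6\kappa\exp\big(2\sqrt{\kappa\log(eC)}\big)\Big\},
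$$
then criterion (1) identifies $(T,p)$.

By Proposition 1(a), this contains the theorem of Li et al. The learner does not need to know $L$ or $\kappa$.

The second term in the minimum is $C^{o(1)}$ whenever $\kappa=o(\log C)$, but it falls below $\sqrt C$ only for very large $C$. For low noise, a different argument gives a bound that is useful at ordinary sizes.

**Theorem 2.** Let $1/\sqrt2<\beta<1$, and suppose that $T_{jj}\ge\beta\sum_kT_{jk}$ for all $j$. If $p$ is $L$-scattered with
$$
L\ \ge\ 1+\frac{2(1-\beta)(2\beta-1)}{2\beta^2-1},
$$
then criterion (1) identifies $(T,p)$.

At higher noise, the dependence on $C$ is caused entirely by ill-conditioned candidates. It disappears if these are excluded.

**Proposition 2.** Let $\Lambda\ge\|T^{-1}\|_\infty$, and add the constraint $\|\hat T^{-1}\|_\infty\le\Lambda$ to (1). The resulting criterion identifies $(T,p)$ whenever $p$ is $L$-scattered with $L\ge\Lambda\|T\|_\infty\|T^{-1}\|_1$.

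The next statement limits what any assumption can achieve. It also shows that non-negativity is responsible for the improvement.

**Proposition 3.**

(a) If $\delta(p)<1/C$, then $T$ is not optimal in (1).

(b) Let $C$ be a power of $4$, and let $\hat T$ in (1) range over all real matrices with unit column sums. If $\delta(p)<1/(2\sqrt C)$, then $T$ is not optimal.

Combining the two theorems with Propositions 1(c) and 3(a) gives the following.

**Corollary 1.** Let $\delta_*(T)$ be the infimum of $\delta(p)$ over all posteriors for which (1) identifies $(T,p)$. As $C\to\infty$,
$$
\delta_*(T)=C^{-1+o(1)}\quad\text{if }\kappa=o(\log C).
$$
Under the hypothesis on $T$ in Theorem 2 with $\beta$ fixed, $\delta_*(T)=\Theta(1/C)$.

## 5. Related Works

Earlier work falls into two groups: identifiability of matrix factorizations, and estimation of the transition matrix.

In the first group, sufficient scattering was used for non-negative matrix factorization by Huang et al. (2014), following Donoho & Stodden (2003). Fu et al. (2015) and Lin et al. (2015) proved identifiability of volume minimization. Lemma 3 below adapts the Hadamard argument of the former, and Proposition 3(b) uses rotated simplexes in the spirit of the necessary condition of the latter. Barbarino et al. (2025) prove robustness under an expanded scattering condition. They drop non-negativity of the basis and remark that most identifiability proofs do not use it. By Proposition 3(b), no condition for that formulation can match Corollary 1. Vu Thanh & Gillis (2026) study a maximum-volume criterion under sufficient scattering.

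It is known that structure in one factor can compensate for a lack of it in the other. Laurberg et al. (2008) obtain uniqueness from separability of one factor and a zero pattern in the other. Closest to our starting point, Chen et al. (2021) observe that stochasticity of the basis can make sufficient scattering unnecessary. Their example has the $3\times3$ identity matrix as its basis. Our results quantify this effect for general $T$, including matrices with no zero entry. Abdolali & Gillis (2021) avoid sufficient scattering with a different criterion, which counts data points on facets. Our assumption depends only on the closed convex hull of the posteriors.

In the second group, Zhang et al. (2021) use total variation regularization with anchor points, Zhu et al. (2021) assume that neighbouring instances share their clean label, and Ibrahim et al. (2023) apply scattering conditions to several annotators. De Juan et al. (2026) give finite-sample bounds with a bias term that measures the failure of the anchor-point assumption. We keep the single-label model and the criterion of Li et al., and weaken the assumption needed for exact recovery.

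## 6. Examples

We now specialize to the two noise models in the experiments of Li et al.

- **Symmetric flipping:** $T=tI+(1-t)U$ with $0<t<1$. The noise rate is $\rho=(1-t)(1-1/C)$, and $\kappa\le4/t^2$.
- **Pair flipping:** $T=(1-\rho)I+\rho S$, where $S$ is the cyclic shift and $0<\rho<1/2$. Here $\kappa\le(1-2\rho)^{-2}$.

Theorem 1 gives $L=C^{o(1)}$ for both models at every fixed parameter value. Both matrices are doubly stochastic, so for $\rho<1-1/\sqrt2$ Theorem 2 applies with
$$
L=1+\frac{2\rho(1-2\rho)}{1-4\rho+2\rho^2}=1+2\rho+O(\rho^2).
$$
At $\rho=0.2$ this gives $L=13/7$ and the following spreads.

| $C$ | Forced by Definition 1 | Attained under Theorem 2 | Always necessary |
|---|---|---|---|
| 100 | $\ge0.0497$ | $\le0.0190$ | $\ge0.0100$ |
| 1000 | $\ge0.0158$ | $\le0.0019$ | $\ge0.0010$ |

The same two models give lower bounds on $L$.

**Theorem 3.**

(a) Fix $0<\rho<1/2$ and $1\le L<(1+\rho)/(1-\rho)$. For all large $C$, there is an $L$-scattered posterior for which the pair flipping matrix is not optimal in (1).

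(b) Fix $0<t<1/2$. There is $c>0$ such that, for infinitely many $C$, there is a $(c\log C)$-scattered posterior for which the symmetric flipping matrix is not optimal in (1).

Part (a) matches the expansion $1+2\rho+O(\rho^2)$. At $\rho=0.1$, for instance, $L=1.26$ suffices for every $C$, while $L=1.22$ does not. Part (b) shows that the threshold in Theorem 1 must grow with $C$, even when $\kappa$ is bounded.

## 7. Discussion and Conclusion

For well-conditioned transition matrices, volume minimization needs scattering only in a small neighbourhood of the uniform distribution. The required spread has exponent $-1$ in the number of classes, whereas sufficient scattering has exponent $-1/2$.

Like the theorem of Li et al., our results concern the population criterion (1). They do not address finite samples or the optimization of the network. We also leave open the exact growth of $L$ at bounded condition number: in the worst case it lies between order $\log C$ and $\exp(O(\sqrt{\log C}))$.

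## A. Appendix

### A.1. Proof of Proposition 1

All our constructions use the following lemma.

**Lemma 1.** Suppose that, for some $\gamma>1$, we have $\mathbf 1-w\in\mathcal K$ for all $w\in\gamma B_L$ with $w\le\mathbf 1$. Then $p$ is $L$-scattered.

*Proof.* Condition 1 holds because every $w\in B_L$ satisfies $w\le\mathbf 1$.

Let $q$ be a column of a matrix $Q$ as in condition 2. Then $q\in B_L$, $\|q\|_2=\mathbf 1^\top q=1$, and $\langle q,v\rangle\ge0$ for all $v\in\mathcal K$. If $q$ is not a standard basis vector, all its entries are below $1$. Hence $\mathbf 1-\gamma'q\in\mathcal K$ for some $\gamma'>1$. But $\langle q,\mathbf 1-\gamma'q\rangle=1-\gamma'<0$, a contradiction. So $Q$ is a permutation matrix. ∎

**(a)** Let $\|w\|_2\le1$ and $\sigma=\mathbf 1^\top w$. Then $C-\sigma>0$ and
$$
(C-\sigma)^2-(C-1)\|\mathbf 1-w\|_2^2\ \ge\ (C-\sigma)^2-(C-1)(C-2\sigma+1)=(\sigma-1)^2 .
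$$
Thus $\mathbf 1-w\in\mathcal R\subseteq\mathcal K$. Condition 2 follows from $\operatorname{cone}(H)\subseteq\mathcal K$.

**(b)** Put $m=\lfloor C/2\rfloor$. Let $w$ have $m$ entries equal to $(2m)^{-1/2}$ and $m$ entries equal to $-(2m)^{-1/2}$, with any remaining entry zero. By the computation in (a), $(\mathbf 1-w)/C$ lies in $\operatorname{cone}(H)\cap\Delta$, so it is a convex combination of posteriors. Its total variation distance from $u$ is $\sqrt{2m}/(2C)\ge\sqrt{C-1}/(2C)$. Convexity of the norm gives the claim.

**(c)** Let $w$ range over the vertices of the polytope $\{w:w\le\mathbf 1,\ \|w\|_1\le L'\}$. Take as posteriors the vectors $(\mathbf 1-w)/(C-\sigma)$, where $\sigma=\mathbf 1^\top w$. Lemma 1 applies with $\gamma=L'/L$, and
$$
\Big\|\frac{\mathbf 1-w}{C-\sigma}-u\Big\|_1=\frac{\|\sigma u-w\|_1}{C-\sigma}\le\frac{2L'}{C-L'} .\qquad∎
$$

### A.2. Proof of Theorem 1

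In Sections A.2–A.4, $p$ is $L$-scattered and $(\hat T,h)$ is a feasible pair with $|\det\hat T|\le|\det T|$. We must show that $(\hat T,h)=(T,p)$. We use the notation of Section 3.

**Lemma 2.** The matrix $\hat T$ is invertible, and $h=Ap$. The numbers $s_i$ are positive and sum to $C$. For all $i$ and all $w\in\mathbb R^C$,
$$
\langle a_i,w\rangle\le s_i\max\{\|w\|_2,\ \|w\|_1/L\}. \tag{2}
$$
In particular, $|A_{ij}|\le s_i$.

*Proof.* The cone $\mathcal K$ contains $\mathbf 1\pm e_j$ for every $j$, so the posteriors span $\mathbb R^C$. The constraint in (1) then forces $\hat T$ to be invertible, and $h=Ap$. Hence $Av\ge0$ for all $v\in\mathcal K$.

Taking $v=\mathbf 1-w$ gives $\langle a_i,w\rangle\le s_i$ on $B_L$, which is (2) by homogeneity. The choice $w=\pm e_j$ gives $|A_{ij}|\le s_i$, and so $s_i>0$ because $a_i\ne0$. Finally, $\mathbf 1^\top A=\mathbf 1^\top$ gives $\sum_is_i=C$. ∎

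**Lemma 3.** If $\|a_i\|_1\le Ls_i$ for all $i$, then $(\hat T,h)=(T,p)$.

*Proof.* Inequality (2) with $w=a_i$ gives $\|a_i\|_2^2\le s_i\max\{\|a_i\|_2,s_i\}$, so $\|a_i\|_2\le s_i$. By Hadamard's inequality and the arithmetic–geometric mean inequality,
$$
1\le|\det A|\le\prod_i\|a_i\|_2\le\prod_is_i\le1 .
$$
Equality holds throughout, so $s=\mathbf 1$ and $A$ is orthogonal.

The matrix $Q=A^\top$ satisfies $Q^\top\mathbf 1=\mathbf 1$ and $\|Q\|_1\le L$. Also $\mathcal K\subseteq\operatorname{cone}(Q)$, since $v=Q(Av)$. By condition 2, $Q$ is a permutation matrix. Both $T$ and $\hat T=TQ$ have the unique maximum of each column on the diagonal, so $Q=I$. ∎

If $L\ge\sqrt C$, then (2) gives $\|a_i\|_2\le s_i$. Hence $\|a_i\|_1\le\sqrt C\,s_i$, and Lemma 3 applies. For the other case we need a polynomial. Its construction uses Chebyshev polynomials, as is customary in the analysis of iterative linear solvers. Note that $\kappa\ge\|T^{-1}\|_1\ge1$.

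**Lemma 4.** There is a real polynomial $f(z)=\sum_jf_jz^j$ such that
$$
\sum_j|f_j|\kappa^j\le3\exp\big(2\sqrt{\kappa\log(eC)}\big) \tag{3}
$$
and
$$
2f(z)-zf(z)^2\ge1-\log z\qquad\text{for }C^{-2}\le z\le\kappa, \tag{4}
$$
with equality in (4) only at $z=1$.

*Proof.* **Construction.** Put $D=1+2\log C$, and let $k$ be the least odd integer with $k\ge\frac\pi2\sqrt{1+D\kappa}$. Then $k\ge3$. Set $y_0=\sin\frac{\pi}{2k}$, so that
$$
y_0\le\tfrac12,\qquad y_0^2(1+D\kappa)\le1 .
$$
Let $\Psi$ be the odd polynomial of degree $k$ with $\Psi(\sin\theta)=\sin k\theta$. It satisfies $\Psi(y_0)=1$. Its positive roots are $y_j=\sin(j\pi/k)>y_0$ for $1\le j\le(k-1)/2$. Define
$$
g(z)=\prod_{j=1}^{(k-1)/2}\frac{y_j^2-y_0^2(1+Dz)}{y_j^2-y_0^2},\qquad r(z)=(1-z)g(z),\qquad f(z)=\frac{1-r(z)}{z}.
$$
Since $r(0)=1$, $f$ is a polynomial. If $y^2=y_0^2(1+Dz)$, then $g(z)=y_0\Psi(y)/y$. For $0\le z\le\kappa$ we may take $0<y\le1$, and therefore
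$$
r(z)^2\le\frac{(1-z)^2}{1+Dz}. \tag{5}
$$

**Proof of (3).** All roots of $r$ are positive, so its coefficients alternate in sign. Hence
$$
\sum_j|f_j|\kappa^j=\frac{r(-\kappa)-1}{\kappa}\le2g(-\kappa).
$$
Using $y_0^2D\kappa\le1$, we get
$$
g(-\kappa)\le\prod_j\frac{y_j^2+1}{y_j^2-y_0^2}=y_0\,|\Psi(\sqrt{-1})|=y_0\sinh(k\operatorname{arsinh}1)\le\tfrac14(1+\sqrt2)^k .
$$
Moreover $k\le2+\frac\pi2\sqrt{2\kappa\log(eC)}$. Since $(1+\sqrt2)^2<6$ and $\frac{\pi}{\sqrt2}\log(1+\sqrt2)<2$, inequality (3) follows.

**Proof of (4).** We have $2f-zf^2=(1-r^2)/z$. Thus (4) is equivalent to
$$
r(z)^2\le\varphi(z):=1-z+z\log z .
$$
Both sides vanish at $z=1$. By (5), it suffices to show that $\varphi(z)>(1-z)^2/(1+Dz)$ for the other values of $z$.

For $z>1$, the inequality $\log z>2(z-1)/(z+1)$ gives $\varphi(z)>(1-z)^2/(1+z)$, which is enough.

For $C^{-2}\le z<1$, write $z=e^{-\ell}$ with $0<\ell\le D-1$. Then $\varphi(z)=1-z(1+\ell)$, and
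$$
\varphi(z)\big(1+z(1+\ell)\big)-(1-z)^2=2z^2\Big(e^\ell-1-\ell-\frac{\ell^2}2\Big)>0 .
$$
As $1+\ell\le D$, the claim follows. ∎

Now assume $L\ge6\kappa\exp(2\sqrt{\kappa\log(eC)})$.

**Step 1: the spectrum of $G$.** The matrix $G$ is symmetric positive definite, and
$$
G=T^{-1}\big(\hat T\operatorname{diag}(s)\hat T^\top\big)T^{-\top}.
$$
The middle factor is symmetric with non-negative entries. Its vector of row sums is
$$
\hat T\operatorname{diag}(s)\hat T^\top\mathbf 1=\hat Ts=T\mathbf 1 .
$$
Its $\|\cdot\|_1$ norm is therefore $\|T\|_\infty$, and so $\|G\|_1\le\kappa$. By Lemma 2,
$$
\operatorname{tr}G^{-1}=\sum_i\frac{\|a_i\|_2^2}{s_i}\le\sum_iCs_i=C^2 .
$$
Thus the eigenvalues $\lambda_1,\dots,\lambda_C$ of $G$ lie in $[C^{-2},\kappa]$.

**Step 2: the test vectors.** Let $w_i=f(G)m_i$. Because $\hat T$ is column stochastic, $\|m_i\|_1\le\|T^{-1}\|_1\le\kappa$. By (3) and $\|G\|_1\le\kappa$, we obtain $\|w_i\|_1\le L/2$. Then (2) gives
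$$
2\langle a_i,w_i\rangle\le2s_i\max\{\|w_i\|_2,\tfrac12\}\le s_i\big(1+\|w_i\|_2^2\big). \tag{6}
$$

**Step 3: summation.** We have
$$
\sum_i\langle a_i,w_i\rangle=\operatorname{tr}\big(Af(G)M\big)=\operatorname{tr}f(G),
\qquad
\sum_is_i\|w_i\|_2^2=\operatorname{tr}\big(Gf(G)^2\big).
$$
Summing (6) and applying (4) yields
$$
C\ \ge\ \sum_j\big(2f(\lambda_j)-\lambda_jf(\lambda_j)^2\big)\ \ge\ C-\log\det G .
$$
Hence $\det G\ge1$, and $\det G=1$ forces every $\lambda_j$ to equal $1$.

On the other hand, $|\det M|\le1$ and $\prod_is_i\le1$, so
$$
\det G=(\det M)^2\prod_is_i\le1 .
$$
It follows that $G=I$ and $\prod_is_i=1$, which gives $s=\mathbf 1$. Thus $M$ is orthogonal and $a_i=m_i$. In particular $\|a_i\|_1\le\kappa\le Ls_i$, and Lemma 3 completes the proof. ∎

### A.3. Proof of Theorem 2

Put $b_i=a_i/s_i$, with entries $b_{ij}$. Then $\mathbf 1^\top b_i=1$ and $b_{ij}\le1$. By Lemma 3, it suffices to show $\|b_i\|_1\le L$ for all $i$.

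**Step 1: tests on two classes.** Let $\mu=(2\beta-1)/(2\beta^2-1)$, so that $L\ge1+2(1-\beta)\mu$. Direct calculation gives $\beta\mu>1$ and $\mu^2+(\mu-1)^2=(2\beta\mu-1)^2$.

For $j\ne k$, the vector $(\mu e_j+(\mu-1)e_k)/(2\beta\mu-1)$ therefore has Euclidean norm $1$. Its $\ell_1$ norm is $1+2(1-\beta)\mu/(2\beta\mu-1)\le L$. By (2),
$$
\mu b_{ij}+(\mu-1)b_{ik}\le2\beta\mu-1\qquad(j\ne k). \tag{7}
$$
No $b_i$ has two entries that are at least $\beta$, since (7) would then imply $\beta\ge1$.

**Step 2: matching rows to classes.** Let $\tau=T\mathbf 1=\hat Ts$ and $P_{ji}=\hat T_{ji}s_i/\tau_j$. The matrix $P$ is non-negative with unit row sums. The identity $T=\hat TA$ gives
$$
\sum_iP_{ji}b_{ik}=T_{jk}/\tau_j . \tag{8}
$$
For $k=j$ the right side is at least $\beta$, so for each $j$ some $i$ has $b_{ij}\ge\beta$. By Step 1, the pairs $(i,j)$ with $b_{ij}\ge\beta$ form a perfect matching. Renumber the $b_i$, together with the columns of $P$, so that
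$$
b_{jj}\ge\beta>b_{ij}\qquad(i\ne j).
$$
Equation (8) with $k=j$ now gives
$$
\sum_{i\ne j}P_{ji}(\beta-b_{ij})\le P_{jj}(b_{jj}-\beta). \tag{9}
$$
In particular, $P_{jj}>0$.

**Step 3: the negative mass.** Let $n_i=\sum_k\max\{-b_{ik},0\}$. The positive entries of $b_i$ sum to $1+n_i$.

For $k\ne j$, the right side of (8) is non-negative, so
$$
P_{jj}\max\{-b_{jk},0\}\le\sum_{i\ne j}P_{ji}\max\{b_{ik},0\}.
$$
Summing over $k\ne j$ gives
$$
P_{jj}n_j\le\sum_{i\ne j}P_{ji}(1+n_i-b_{ij}). \tag{10}
$$
Define
$$
\omega=\max_{i\ne j}\frac{1+n_i-b_{ij}}{\beta-b_{ij}}>0 .
$$
By (9) and (10), $n_j\le\omega(b_{jj}-\beta)$ for every $j$.

Take a pair $(i,j)$ attaining the maximum. Substituting this bound for $n_i$ gives the first inequality below, and (7) gives the second:
$$
\omega(2\beta-b_{ii}-b_{ij})\ \le\ 1-b_{ij}\ \le\ \mu(2\beta-b_{ii}-b_{ij}).
$$
Since $1-b_{ij}>0$, the common factor is positive, and hence $\omega\le\mu$. Therefore, for every $j$,
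$$
\|b_j\|_1=1+2n_j\le1+2\mu(1-\beta)\le L .\qquad∎
$$

### A.4. Proof of Proposition 2

The pair $(T,p)$ remains feasible. For the competing pair, $1=\langle a_i,m_i\rangle\le\|a_i\|_2\|T^{-1}\|_1$. Hence
$$
\|a_i\|_1\le\|A\|_\infty\le\Lambda\|T\|_\infty\le L\|a_i\|_2 .
$$
Inequality (2) with $w=a_i$ now gives $\|a_i\|_2\le s_i$. So $\|a_i\|_1\le Ls_i$, and Lemma 3 applies. ∎

### A.5. Proof of Proposition 3

**(a)** Every entry of every $p(x)$ is at least $1/C-\delta(p)>0$. For small $\varepsilon>0$, put
$$
h=\frac{p-\varepsilon u}{1-\varepsilon},\qquad \hat T=T\big((1-\varepsilon)I+\varepsilon U\big).
$$
Then $h$ takes values in $\Delta$, $\hat T\in\mathbb T$, and $\hat Th=Tp$. The volume of $\hat T$ is $(1-\varepsilon)^{C-1}|\det T|$.

**(b)** Let $C=4^k$, and let $Q$ be the $k$th Kronecker power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^\top-I$. It is symmetric and orthogonal, fixes $\mathbf 1$, and has entries $\pm C^{-1/2}$.

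Choose $\gamma>1$ with $2\gamma\delta(p)\le C^{-1/2}$, and put $A=U+\gamma(Q-U)$. Then $Ap=u+\gamma Q(p-u)$, and each entry of the second term has absolute value at most $1/C$. So $Ap$ takes values in $\Delta$. The matrix $TA^{-1}$ has unit column sums, and the pair $(TA^{-1},Ap)$ is feasible. Its volume is $\gamma^{-(C-1)}|\det T|$. ∎

### A.6. Proof of Theorem 3

**Lemma 5.** Let $T,\hat T\in\mathbb T$ be doubly stochastic with $0<|\det\hat T|<|\det T|$. Suppose that every row of $A=\hat T^{-1}T$ satisfies $\max_{w\in B_L}\langle a_i,w\rangle<1$. Then there is an $L$-scattered posterior for which $T$ is not optimal in (1).

*Proof.* Let $p$ range over the vertices of the polytope $\{v\in\Delta:Av\ge0\}$. Then $\mathcal K=\{v\ge0:Av\ge0\}$. Since $A\mathbf 1=\mathbf 1$, the hypothesis of Lemma 1 holds for $\gamma$ close to $1$. The pair $(\hat T,Ap)$ is feasible and has smaller volume than $T$. ∎

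**(a)** Circulant matrices commute, so $A_0=T^{-\top}T$ is orthogonal. With $\theta=\rho/(1-\rho)<1$,
$$
A_0=(I+\theta S^{-1})^{-1}(I+\theta S)=\theta S+\frac{1-\theta^2}{1-(-\theta)^C}\sum_{j=0}^{C-1}(-\theta)^jS^{-j}.
$$
As $C\to\infty$, the common $\ell_1$ norm of its rows tends to
$$
\theta+\frac{1-\theta^2}{1-\theta}=\frac{1+\rho}{1-\rho}>L .
$$
For large $C$, each row is thus a unit vector outside $B_L$. By compactness and the equality case of the Cauchy–Schwarz inequality, its largest inner product with a point of $B_L$ is below $1$.

For $\gamma>1$, let $\hat T=\gamma^{-1}T^\top+(1-\gamma^{-1})U$. This matrix is doubly stochastic, lies in $\mathbb T$, and has volume $\gamma^{-(C-1)}|\det T|$. As $\gamma\downarrow1$, we have $\hat T^{-1}T\to A_0$. Hence Lemma 5 applies for $\gamma$ close to $1$.

**(b)** Fix $\alpha\in(t,1/2)$ and put $\eta=1-2\alpha$. Let $N>2/\alpha$ be even, let $n$ be the least power of two exceeding $t^{-2N}$, and set $C=Nn$. Then $\log C\le c_1N$, with $c_1$ depending only on $t$.

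Let $W$ be the Sylvester–Hadamard matrix of order $n$. It is symmetric, has entries $\pm1$, and satisfies $W^2=nI_n$. Let $v\in\mathbb R^N$ have entries $\pm N^{-1/2}$ and sum zero. Define
$$
E=\tfrac1N\mathbf 1_N\mathbf 1_N^\top\otimes I_n,\qquad F=vv^\top\otimes I_n,\qquad Z=vv^\top\otimes W,
$$
and
$$
\hat T=\alpha(I+E-F)+\eta(U+Z/n).
$$

The entries of $E-F$ lie in $\{0,2/N\}$, and those of $U+Z/n$ lie in $\{0,2/C\}$. Both matrices are doubly stochastic, and hence so is $\hat T$. The diagonal entries of $\hat T$ are at least $\alpha$, and the others are at most $2/N<\alpha$. Thus $\hat T\in\mathbb T$.

The matrices $I-E-F$, $E-U$, $U$ and $F$ are mutually orthogonal projections with sum $I$. On the ranges of the first three, $\hat T$ acts as multiplication by $\alpha$, $2\alpha$ and $1$. On the $n$-dimensional range of $F$ it acts as $\eta Z/n$, and $Z^2=nF$. Therefore
$$
0<|\det\hat T|\le n^{-n/2}<t^{C}<t^{C-1}=\det T .
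$$
The same decomposition gives
$$
A=\hat T^{-1}T=\frac t\alpha\Big(I-E-F+\tfrac12(E-U)\Big)+U+\frac t\eta Z .
$$
The first term has spectral norm at most $t/\alpha$. The entries of $U+(t/\eta)Z$ have absolute value at most $(1+t/\eta)/N$. So, for $w\in B_L$,
$$
\langle a_i,w\rangle\le\frac t\alpha+\frac{L(1+t/\eta)}{N}.
$$
The right side is below $1$ if $L\le c_2N$, where $c_2=\dfrac{1-t/\alpha}{2(1+t/\eta)}$. For all large even $N$, Lemma 5 therefore applies with $L=(c_2/c_1)\log C$. ∎
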